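\documentclass[aps,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde O}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\head}[1]{\medskip{\bf #1}:}

\begin{document}

\title{\bf The threshold for satisfying every literal assignment\\ on random regular graphs at large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A factor graph with $N$ variables of degree $d$ carries $2^{dN}$ literal assignments. Krishnamurthy and Sumedha argued on a Bethe lattice that the satisfiable fraction of these stays at $1$ until the $1$-RSB complexity vanishes. We ask when the fraction is {\em exactly} $1$, so that even negations chosen with full knowledge of the graph leave a solution. For random regular graphs and all sufficiently large clause sizes $k$, we locate this threshold degree to within $2^{-k/30}$. For $k$-NAE-SAT it agrees to this accuracy with the zero of the complexity, and the fraction drops there from exactly $1$ to an exponentially small value. For $k$-SAT it agrees to the same accuracy with the threshold for balanced negations, as Castellana and Zdeborov\'a predicted. At most one integer degree is left undecided, and none unless $k$ lies in a set with $O(\ln x)$ elements below $x$.
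\end{abstract}

\maketitle

A formula of the $k$-satisfiability problem is specified in two steps. A factor graph joins each of $M$ clauses to $k$ of the $N$ boolean variables. A literal assignment then records, for every edge, whether the variable enters the clause negated. In $k$-SAT a clause is violated when its literals are all FALSE, and in $k$-NAE-SAT also when they are all TRUE. The literal assignment is satisfiable if some choice of values violates no clause. We consider random regular graphs, in which each variable lies in $d$ clauses ($d+1$ in the notation of \cite{ks}), so that $\alpha=M/N=d/k$.

When the literals are random, the satisfiability threshold is well understood. Moment methods give its leading order \cite{am,ap}, and the cavity method places it at the zero of the one-step replica-symmetry-breaking ($1$-RSB) complexity \cite{mpz,drz}. For large $k$ this prediction is proved for regular $k$-NAE-SAT \cite{dss}, for regular $k$-SAT with each variable negated in half of its clauses \cite{cop}, and for ordinary random $k$-SAT \cite{dss2}. A recent preprint treats the last model for all $k$ \cite{allk}.

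Krishnamurthy and Sumedha \cite{ks} recovered the complexity by fixing the graph and counting its satisfiable literal assignments. In their calculation the satisfiable fraction equals $1$ below the threshold. For $k$-NAE-SAT, Ref.~\cite{dss} shows that it tends to $1$, which leaves room for exponentially many exceptions. Whether there are any exceptions is the adversarial satisfiability problem of Castellana and Zdeborov\'a \cite{cz}. Their cavity calculation for regular $k$-SAT indicates that an adversary does best by balancing the negations at each variable. The published lower bounds that we know of come from the local lemma. They reach only $\alpha$ of order $2^k/k^2$, which is the right order for worst-case graphs \cite{kst,gst}.

In this paper we solve the adversarial problem on random regular graphs for large $k$, apart from at most one degree. For $k$-NAE-SAT the statement of \cite{ks} turns out to hold literally, even in the condensed phase \cite{ssz}, where the second moment of the number of solutions fails already for random literals.

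The difficulty is that the graph must work for $2^{dN}$ formulas at once. {\em Upper} bounds on partition functions can be proved with this uniformity, and we obtain one that holds for complex weights. Analytic continuation then turns it into a lower bound. The weights draw on three known ideas: balancing \cite{ap}, a preference for locally extremal solutions \cite{db,kkks,cop2}, and pairwise independence \cite{bgmt}. The truncation of a series after a conformal map is borrowed from Barvinok's method \cite{barvinok}.

\head{The Threshold for All Literal Assignments}
Each variable has $d$ ports, and each clause $a$ has $k$ slots. Slots are matched to ports uniformly at random, and $v(a,i)$ is the variable in slot $i$ of $a$. We condition on no clause containing a variable twice. This event has probability bounded away from $0$, so we may ignore it when estimating probabilities. The abbreviation w.h.p.\ means with probability tending to $1$ as $N\to\infty$, with $k$ and $d$ fixed.

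A literal assignment $J$ puts a sign $J_e$ on each port. For spins $x\in\{\pm1\}^N$ the literal at a port $e$ of $v$ is $y_e=J_ex_v$, with $+1$ meaning FALSE. Let $d_*=k\alpha_*$, where
\begin{equation}
\alpha_*=\begin{cases}\left(2^{k-1}-\frac12\right)\ln2-\frac14&\text{for $k$-NAE-SAT},\\[3pt]
\left(2^k-\frac{k+1}2\right)\ln2-\frac12&\text{for $k$-SAT}.\end{cases}
\end{equation}

\begin{theorem}
There is $k_0$ such that the following holds for both problems when $k\ge k_0$.

(i) If $d\le d_*-2^{-k/30}$, then w.h.p.\ every literal assignment of the random regular graph is satisfiable.

(ii) Let $d\ge d_*+2^{-k/30}$. For $k$-NAE-SAT the satisfiable fraction is exponentially small in $N$. For $k$-SAT the literal assignment that negates the first $\lfloor d/2\rfloor$ ports of each variable is w.h.p.\ unsatisfiable.
\end{theorem}

Throughout, $k$ is large and $\kappa=2^{-k}$. The symbol $\tO$ hides a factor $k^{O(1)}$, and $o_k(1)$ tends to $0$ as $k\to\infty$.

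In our notation the complexity of $k$-NAE-SAT found in \cite{ks} is
\[
\Sigma=\ln\left[2(1-Q^{k-1})^d-(1-2Q^{k-1})^d\right]-d(1-1/k)\ln(1-2Q^k).
\]
Near $d_*$ the fixed point of the tree recursion is $Q=\frac12-\frac\kappa4+\tO(\kappa^2)$ (Lemma 3.1 of \cite{dss}). The terms linear in $Q-\frac12$ cancel, leaving
\begin{equation}
\Sigma=\ln2+\alpha\ln(1-2\kappa)-\kappa/2+\tO(\kappa^2)=-2\kappa(\alpha-\alpha_*)+\tO(\kappa^2).
\label{eq:sigma}
\end{equation}
The zero of $\Sigma$ is therefore $d_s=d_*+\tO(\kappa)$.

\begin{corollary}
For all $k$ outside a set with $O(\ln x)$ elements below $x$, the Theorem decides every degree. For these $k$, all literal assignments of $k$-NAE-SAT are w.h.p.\ satisfiable if and only if $d<d_s$.
\end{corollary}

\begin{proof}
Put $A_k=k(2^{k+1}-a_k)$, with $a_k=2$ for $k$-NAE-SAT and $a_k=k+1$ for $k$-SAT. Then $A_k\ln2-k$ equals $4d_*$ or $2d_*$. If a degree is undecided, $A_k\ln2$ is within $4\cdot2^{-k/30}$ of an integer. Suppose this happens for $k$ and for $k'=k+j\le2k$. The integer $n=kA_{k'}-2^jk'A_k=kk'(2^ja_k-a_{k'})$ is positive and $\tO(2^j)$, and $n\ln2$ is within $\tO(2^{j-k/30})$ of an integer. This distance is at least a constant times $n^{-4}$ \cite{ar}. Hence $j\ge k/200$, and the exceptional $k$ grow geometrically.
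\end{proof}

\head{$k$-NAE-SAT above the threshold}
A literal of a satisfied clause is {\em critical} if flipping it violates the clause. A clause has at most one critical literal. In a solution with the fewest spins $+1$, every variable with spin $+1$ has a critical port. We count solutions with this property, as in \cite{db,kkks}.

Fix the graph and $x$, and take $J$ uniform. Given that $x$ is a solution, the clauses are independent, and a variable has no critical port with probability $f=(1-1/(2^{k-1}-1))^d$. The indicators of critical ports are negatively associated \cite{na}, so the satisfiable fraction is at most $[(1-2\kappa)^\alpha(2-f)]^N$. For $\alpha_*\le\alpha\le\alpha_*+1$ we have $f=\kappa+\tO(\kappa^2)$, and the exponent is that of Eq.~\ref{eq:sigma}. For larger $\alpha$ already $2(1-2\kappa)^\alpha<1$.

\head{$k$-SAT above the threshold}
Fix $x$, with mean spin $m$, and average over the graph. The FALSE ports fill a uniform subset of the slots of density $(1+\delta)/2$, where $|\delta|\le|m|/d$. This is the law of independent literals, each FALSE with probability $(1+\kappa)/2$, conditioned on an event of probability $N^{-O(1)}\exp[-dN(\delta-\kappa)^2(1+O(\kappa))/2]$. The independent literals satisfy all clauses with probability $(1-\kappa(1+\kappa)^k)^M$. For $\alpha\ge\alpha_*$ this gives
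\[
2^N\Pr(x\text{ is a solution})\le\exp N\left[\kappa/2-\kappa(\alpha-\alpha_*)+\tO(\kappa|m|+\kappa^2)\right].
\]
The $x$ with $|m|>\kappa^{1/3}$ form a fraction at most $2e^{-\kappa^{2/3}N/2}$ and can be discarded. This settles $\alpha>\alpha_*+1$.

For $\alpha\le\alpha_*+1$, a Chernoff bound under the independent law lets us also discard the event that more than $k\kappa M(1+\kappa^{1/3})$ slots are critical. The critical slots are then matched to a uniform subset of the TRUE ports of density at most $2\kappa(1+2\kappa^{1/3})$. Each variable misses this subset with probability at least $\kappa-\tO(\kappa^{4/3})$. By negative association, requiring every spin $+1$ to meet it costs a factor $\exp N[-\kappa/2+\tO(\kappa^{4/3})]$. The total exponent is negative, which completes the proof of (ii).

\head{The Weighted Number of Solutions}
From now on $d\le d_*-2^{-k/30}$. Let $\sigma=0$ for $k$-NAE-SAT and $\sigma=1$ for $k$-SAT, and put $\Lambda=2^{k-1+\sigma}$. Let $\mathcal S$ consist of the subsets of $\{1,\dots,k\}$ of size at least $2$, restricted to even sizes if $\sigma=0$. With $\lambda=1/|\mathcal S|=1/(\Lambda-1-\sigma k)$, define
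\begin{equation}
w(y)=1-\lambda\sum_{S\in\mathcal S}\prod_{i\in S}y_i=1+\lambda\Big(1+\sigma\sum_iy_i\Big)-\lambda\Lambda\,\one\{y\text{ violates the clause}\}.
\label{eq:w}
\end{equation}
Define $w^0$ by the first formula, keeping only the sets with $|S|\ge3$ and replacing $\lambda$ by the reciprocal of their number. Both $w$ and $w^0$ take values in $[0,2]$ and vanish on violating patterns.

We attach a bit $b_e\in\{0,1\}$ to each port, meant to mark it as critical. In $k$-SAT a port is {\em eligible} if its literal is TRUE, and in $k$-NAE-SAT every port is eligible. Let $\beta(b|y)$ be the Bernoulli law with mean $p$ at an eligible port and $0$ otherwise. Here $p=2\kappa+\tO(\kappa^2)$ is $2\kappa$ times the value of $w$ at a pattern with a critical literal. Put
\[
W^*(y,b)=w(y)\,\one\{b\text{ is the indicator of the critical literal of }y\}\Big/\prod_i\beta(b_i|y_i),
\]
where that indicator is $0$ if no literal is critical. For independent uniform literals with bits drawn from $\beta$, the choice of $p$ gives
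\begin{equation}
\E[W^*\,|\,y_i,b_i]=1\qquad\text{for each }i.
\label{eq:balance}
\end{equation}

Next we choose a law $\pi_v$ for the spin and the $d$ bits of a variable. Flipping variables if necessary, we may assume that the number $n$ of ports eligible when $x_v=+1$ is at least the number eligible when $x_v=-1$. The spin is uniform. Given $x_v=-1$, the bits are independent with law $\beta$. Given $x_v=+1$, the ineligible bits are $0$ and the eligible ones have the law
\[
\left[\mathrm{Bernoulli}(p-pz)^{\otimes n}-z\,\delta_0\right]/(1-z),
\]
under which each still has mean $p$.

If $\alpha<\alpha_*-1$ we take $z=0$. Otherwise $(1-p)^n\le\kappa+\tO(\kappa^2)$, and we take the smallest root of $z=(1-e^{-L})(1-p+pz)^n$, where $e^{-L}=\kappa^{1/10}$. Then $0<z\le\kappa+\tO(\kappa^2)$. In this case the density $G$ of the bits relative to $\prod\beta$ equals $1$ when $x_v=-1$, and when $x_v=+1$ it satisfies
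\begin{equation}
\ln G\le-L\,\one\{b=0\}+z\Big(1+np-\sum_eb_e\Big)+\tO(\kappa^2).
\label{eq:G}
\end{equation}
So a spin $+1$ with no critical port is penalized.

For a set $\Omega$ of spin vectors, and with independent variables of laws $\pi_v$, let
\begin{equation}
Z_\Omega(s,t)=\E\Big[\one\{x\in\Omega\}\prod_aW_a\Big],\qquad W_a=1-s-t+sW^*(y_a,b_a)+tw^0(y_a).
\end{equation}
If $Z_\Omega(s,1-s)\ne0$ for some $s$, the formula has a solution. This is what we shall prove.

We write $D$ for relative entropy and $H$ for entropy, and put $I(m)=\ln2-H(\frac{1+m}2)$, which lies between $m^2/2$ and $m^2\ln2$. The first lemma says that the bits of a variable are nearly independent.

\begin{lemma}\label{lem:bits}
Given the spin, any law $\mu$ of the bits satisfies $D(\mu\|\pi_v)\ge(1-3\sqrt\kappa)\sum_eD(\mu_e\|\beta)$. The same holds for two replicas, with $\pi_v^{\otimes2}$ and $\beta^{\otimes2}$.
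\end{lemma}

\begin{proof}
For product laws this is standard, so let $x_v=+1$. Take positive functions $g_e$ of the eligible bits, with mean $1$ under $\beta$. Put $a_e=g_e(0)$, $A=\prod a_e$ and $\omega=\sum(a_e-1-\ln a_e)$. Then
\[
\prod_e(1-z+za_e)\le A^ze^{z\omega}\le zA+(1-z)e^{z\omega/(1-z)},
\]
so $\E_\pi\prod g_e\le e^{2\kappa\omega}$. Choose $g_e=\sqrt\kappa+(1-\sqrt\kappa)\mu_e/\beta$. By concavity $\E_\mu\ln g_e\ge(1-\sqrt\kappa)D(\mu_e\|\beta)$. By Pinsker's inequality $a_e-1-\ln a_e\le(a_e-1)^2/a_e\le D(\mu_e\|\beta)/\sqrt\kappa$. Now use $D(\mu\|\pi_v)\ge\E_\mu\ln\prod g_e-\ln\E_\pi\prod g_e$. For two replicas, apply this to $b$ and to $b'$ given $b$, and use the chain rule and convexity.
\end{proof}

\head{Properties of the Factor Graph}
Norms on $\mathbb R^N$ are normalized, so that $\|h\|_1=N^{-1}\sum|h_v|$ and $\|h\|_2^2=N^{-1}\sum h_v^2$.

\begin{lemma}\label{lem:graph}
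For some $\eta_0=\eta_0(k,d)>0$, w.h.p.\ the following hold.

(a) Any $j\le\eta_0N$ clauses contain at least $(k-\frac54)j$ variables.

(b) For any set $S$ of at most $\kappa^{1/9}N$ variables, at most $40|S|/k$ clauses have more than $k/10$ variables in $S$.

(c) For all $h\ge0$, the form $\mathcal E(h)=\kappa N^{-1}\sum_a\sum_{i<j}h_{v(a,i)}h_{v(a,j)}$ is at most $k^2\|h\|_1^2+2k\sqrt\kappa\,\|h\|_2^2$.
\end{lemma}

\begin{proof}
(a) Expose the $kj$ slots in turn. Each repeats an earlier variable with probability at most $2kj/N$. The union bound is $\sum_j(eM/j)^j2^{kj}(2kj/N)^{5j/4}=o(1)$.

(b) Let $|S|=\varsigma N$ and $j=\lceil40|S|/k\rceil$. The expected number of such sets $S$ together with $j$ offending clauses is at most $(e/\varsigma)^{kj/40}(ek4^k/\varsigma)^j\varsigma^{kj/10}\le\varsigma^{2|S|}$. The sum over $|S|$ is $o(1)$.

(c) The second singular value of the incidence matrix is w.h.p.\ at most $\sqrt{d-1}+\sqrt{k-1}+o(1)$ (Theorem 4 of \cite{bdh}). Hence $\sum_a(\sum_ih_{v(a,i)})^2\le N[kd\|h\|_1^2+(\sqrt d+\sqrt k)^2\|h\|_2^2]$. Subtract the diagonal $dN\|h\|_2^2$ and use $d\le k2^k$. For $d\le2$ the bound is immediate from Cauchy--Schwarz.
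\end{proof}

The next lemma bounds counts on the actual graph by a Bethe entropy. It is a regularity lemma in the spirit of \cite{fk}. Give each clause a label from a finite set, and let $\cP$ be a partition of the variables into cells. Two clauses are in the same {\em class} if they have the same label and, for each $i$, their $i$th variables lie in the same cell. For a finite set $\mathcal X$ and $\xi\in\mathcal X^N$, let $\mu_v$ be the empirical law of $\xi$ on the cell of $v$. Let $\nu_a$ be the empirical law of the $k$-tuple of states over the class of $a$. Put
\[
S_\cP(\xi)=\sum_vH(\mu_v)-\sum_aD\big(\nu_a\,\|\,\textstyle\bigotimes_i\mu_{v(a,i)}\big).
\]

\begin{lemma}\label{lem:reg}
Fix $\mathcal X$, the label set, $R_0$ and $\varepsilon>0$. There is $R$ such that w.h.p., for every labelling, every partition with at most $R_0$ cells has a refinement $\cP$ with at most $R$ cells and $\sum_\xi e^{-S_\cP(\xi)}\le e^{\varepsilon N}$.
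\end{lemma}

\begin{proof}
First let each slot pick its variable independently. Fix the labelling and a partition $\cP_0$. Given $\xi^1,\dots,\xi^n$, let $\cP_l$ refine $\cP_0$ by the values of $\xi^1,\dots,\xi^l$, and set
\[
Y=\sum_{\xi^1,\dots,\xi^n}\prod_{l=1}^n\exp[-S_{\cP_{l-1}}(\xi^l)].
\]
If no refinement with at most $R_0|\mathcal X|^n$ cells works, then $Y>e^{\varepsilon nN}$.

To bound $\E Y$, fix the $\xi$'s and reveal the $\cP_{l-1}$-cell of every slot. This determines the first $l-1$ factors. The tuples of $\xi^l$ in a class are then independent with law $\bigotimes\mu$. By the method of types, $\exp\sum_aD(\nu_a\|\bigotimes\mu)$ has conditional mean $N^{O(1)}$. Also $\sum_\xi\exp[-\sum_vH(\mu_v)]=N^{O(1)}$ for each partition. Hence $\E Y=N^{O(1)}$, and the failure probability is at most $N^{O(1)}e^{-\varepsilon nN}$.

The regular model is obtained by conditioning on an event of probability at least $e^{-dN}$, and there are $e^{O(N)}$ labellings and partitions $\cP_0$. Taking $n$ large finishes the proof.
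\end{proof}

We now make some choices. By greedy colouring, divide the clauses into $T=T(k,d)$ {\em blocks}, each consisting of disjoint clauses on at most $\kappa^2N$ variables. Each block may have its own parameters $(s,t)$. With $\iota=\kappa^{10}$, the parameters are {\em admissible} if $s\ge0$, $0\le t\le\iota$ and $s+t\le1$ in every block. Then $W_a\ge0$.

Given $J$, label each clause by its block and by the indices and signs of its ports. Apply Lemma~\ref{lem:reg} with $\varepsilon=\kappa^2$ to two replicas of the spin and bits, starting from the partition by sign vectors. Call the result $\cP$. Refine it to $\cP'$ by recording, for each port of a variable, the class and position of its slot. The number of cells of $\cP'$ is at most some $R'=R'(k,d)$. Let $\Pi$ and $\Pi'$ average a vector over the cells of $\cP$ and $\cP'$.

A cell of $\cP'$ is large if it has at least $\iota N/(2R')$ variables. A {\em slice} $\Omega$ is the set of all $x$ with a prescribed mean $m_C$ on each large cell $C$. Put $u=\sum_C|C|m_C^2$, so that $\Pr(\Omega)\le e^{-u/2}$. The slice is {\em central} if $u\le\iota^2N/4$, and then $\|\Pi'x\|_1\le\iota$ on it. The restriction to a central slice removes any solutions that the adversary may have planted.

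Lemma~\ref{lem:reg} will be used in the following form, for one or two replicas. The weight of a configuration is $\prod\pi_v\prod W_a$, with one such product for each replica. Keep in $\nu_a$ only the literals and bits at the slots of $a$, which can only decrease relative entropy. Let $\mu_e$ be the marginal of $\mu_v$ at the port $e$. Averaging the marginals $\nu_{a,i}$ over the slots that occupy a given port index in a given cell gives $\mu_e$. Consequently, for any laws $\rho_e$ that depend only on the cell and port index, the total weight of a set of configurations is at most $e^{\varepsilon N}\max e^{\cB}$, where
\begin{equation}
\cB=-\sum_vD(\mu_v\|\pi_v)+\sum_eD(\mu_e\|\rho_e)-\sum_aD(\nu_a\|W_a\rho_a),\qquad\rho_a=\bigotimes_{e\in a}\rho_e.
\label{eq:bethe}
\end{equation}
The maximum is over the set, and $W_a\rho_a$ is not normalized.

Let $D_v$ and $D_e$ be the conditional relative entropies, given the spins, of the bits under $\mu_v$ and $\mu_e$ with respect to $\pi_v$ and $\beta$. Put $\Psi_v=\sum_{e\in v}D_e-D_v$. We shall also use the squared Hellinger distance $\mathsf h(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. It is convex and decreases on taking marginals. For probability laws $\mathsf h\le D$, and $D=O(k\,\mathsf h)$ when the likelihood ratio is at most $p^{-2}$.

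\head{The Second Moment for a fixed literal assignment}
The value of the threshold enters through the next lemma.

\begin{lemma}\label{lem:pair}
W.h.p., for every $J$, every central slice $\Omega$ and all admissible parameters, the pairs of configurations with $x,x'\in\Omega$ and $\sum_vx_vx'_v\ge\kappa^{1/8}N/2$ have total weight at most $\exp(-\kappa^{4/3}N)$.
\end{lemma}

\begin{proof}
We show that $\cB\le-2\kappa^{4/3}N$ on the partition $\cP$. Let $q_v$ be the mean of $xx'$ on the cell of $v$. In $\rho_e$, draw the spins from the symmetric law with correlation $q_v$, and then the bits from $\beta$. The total variation distance and relative entropy between the true spin law and this one are $O(|(\Pi x)_v|+|(\Pi x')_v|)$. These discrepancies contribute $\tO(d\iota)N$ in all, and we omit them below.

{\em Step 1: the clauses.} Write $q_1,\dots,q_k$ for the correlations in $a$, and $s$ for the parameter of its block. Let $P_a$ be the $\rho_a$-probability that $y'=y$ (for $k$-SAT) or $y'=\pm y$ (for $k$-NAE-SAT). By H\"older's inequality
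\[
P_a\le\prod_iP(q_i)^{1/k},\qquad P(q)=\left(\tfrac{1+q}2\right)^k+(1-\sigma)\left(\tfrac{1-q}2\right)^k.
\]
Put $X_a=\frac12\sigma s^2\lambda P_a\sum_i(y_i+y_i')$. The sum $\sum_a\E_{\nu_a}X_a$ is a linear form in $x+x'$ whose coefficients are constant on the cells of $\cP'$, so it is $O(d\iota N)$. Let
\[
\nu_a^\circ=W_aW_a'e^{-X_a}\rho_a/Z_a
\]
be normalized, and put $D_a=D(\nu_a\|\nu_a^\circ)$. The last term of Eq.~\ref{eq:bethe} may then be replaced by $\sum_a(\ln Z_a-D_a)$.

Summing over the bits turns $W_a$ into $1+s(w-1)+O(\iota)$. From Eq.~\ref{eq:w},
\[
\E(w-1)(w'-1)=\lambda^2\Big(\Lambda P_a-1-\sigma\sum_iq_i\Big)=\lambda P_a+\tO(\kappa^2).
\]
For $k$-SAT we also have $\E(w-1)X_a=0$ and $\E[(w-1)(w'-1)\sum_i(y_i+y_i')]=2k\lambda P_a+\tO(\kappa^2)$, while $\E X_a^2\le ks^4\lambda^2P_a^2$. Expanding the exponential and the logarithm to second order gives
\begin{equation}
\ln Z_a\le s^2\lambda^2\Big(\Lambda P_a-1-\sigma\sum_iq_i\Big)-s^4\gamma P_a^2+\tO(\kappa^3),\qquad\gamma=\tfrac12(\sigma k+1)\lambda^2.
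\label{eq:Za}
\end{equation}
Let $\psi(q)=\lambda^2(\Lambda P(q)-1-\sigma kq)\ge0$ and $F=\psi-\gamma P^2$. The right side of Eq.~\ref{eq:Za} is increasing and convex in $\ln P_a$, so Jensen's inequality bounds it by the average of $s^2\psi(q_i)-s^4\gamma P(q_i)^2+\tO(\kappa^3)$. We may put $s=1$ here, since $\psi\ge2\gamma P^2$ unless $P=\tO(\kappa)$. Therefore
\begin{equation}
\cB\le\sum_v\left[\alpha F(q_v)-I(q_v)+\Psi_v\right]-\sum_aD_a+\tO(\kappa^2)N.
\label{eq:fine}
\end{equation}

{\em Step 2: one variable.} Let $r=(1-q)/2$ for $k$-SAT and $r=(1-|q|)/2$ for $k$-NAE-SAT. We claim that
\begin{equation}
I(q)-P(q)\ln2\ge\tfrac1{10}\min(q^2,r)-\tO(\kappa).
\label{eq:one}
\end{equation}
For $r\ge\frac14$, Taylor's theorem gives $\psi\le\lambda^2k^2(3/2)^kq^2$. This proves Eq.~\ref{eq:one}, and also $\alpha F-I\le-q^2/4$.

For $r\le\frac14$ we compare $(1-(1-r)^k)\ln2$ with $H(r)$. When $r\le k^{-3}$, use $H(r)\le ar+e^{-a}$ with $a=k\ln2-1$. When $k^{-3}\le r\le1/k$, the first quantity is at least $0.4kr$ and the second is $O(r\ln k)$. On $[1/k,\frac1{10}]$ the bounds are $0.43$ and $0.33$, and on $[\frac1{10},\frac14]$ they are $0.69$ and $0.57$. This proves the claim.

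Call $v$ {\em high} if $r_v\le\sqrt\kappa$, and {\em low} if $|q_v|\le1/k$. Since $\alpha\lambda\le\ln2+\tO(\kappa)$, the estimates just given show that
\begin{equation}
\alpha F(q_v)-I(q_v)\le-\kappa^{21/20}q_v^2\qquad\text{if $v$ is not high}.
\label{eq:nothigh}
\end{equation}
The value of $\alpha_*$ is such that $\alpha_*F(1)=\alpha_*(\lambda-\gamma)=\ln2-\kappa/2+\tO(\kappa^2)$. For high $v$ and $\alpha\ge\alpha_*-1$, expansion in $r$ gives
\begin{equation}
\alpha F-I\le-\kappa/2-\kappa(\alpha_*-\alpha)+H(r)-(k\ln2-o_k(1))\,r+\tO(\kappa^2).
\label{eq:high}
\end{equation}
At $\alpha=\alpha_*-1$ this is at most $-\kappa/3$, and the left side only decreases with $\alpha$. When $\alpha<\alpha_*-1$ we also have $\Psi_v\le0$, because $z=0$. The overlap assumption gives $\sum q_v^2\ge\kappa^{1/4}N/4$, so Eq.~\ref{eq:fine} proves the lemma in that case. From now on $\alpha\ge\alpha_*-1$, and we may assume $\cB\ge-\kappa N$.

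{\em Step 3: rough structure.} We have
\begin{equation}
\Psi_v=\E\ln G+\E\ln G'-\mathcal M_v,
\label{eq:psi}
\end{equation}
where $\mathcal M_v\ge0$ is the relative entropy, given the spins, of the law of the pairs $(b_e,b_e')$ from the product of its marginals. By Eq.~\ref{eq:G}, $\Psi_v\le\tO(\kappa)$. Using only $\ln Z_a\le s^2\lambda P_a+\tO(\kappa^2)$ and Eq.~\ref{eq:one}, we obtain
\[
\sum_v\min(q_v^2,r_v)+\lambda\sum_a\Big[\frac1k\sum_iP(q_i)-s^2P_a\Big]+\sum_aD_a=\tO(\kappa)N.
\]
All terms here are nonnegative. So only $\tO(\sqrt\kappa)N$ variables are neither high nor low, and their $\Psi_v$ sum to at most $\tO(\kappa^{3/2})N$.

Put $\delta_a=0$ if all variables of $a$ are low, and $\delta_a=1-s^2P_a$ otherwise. Then
\begin{equation}
\sum_a\delta_a=\tO(\kappa)M.
\label{eq:delta}
\end{equation}
Indeed, in all but $\tO(\kappa)M$ clauses every variable is low or has $r\le k^{-2}$. If such a clause has $j$ low variables with $0<j<k$, its bracket is at least $(1-j/k)(1-1/k)-0.6^j\ge1/(2k)$. If $j=0$, then $\delta_a$ is at most its bracket plus $\sum_ir_i$.

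{\em Step 4: the bits.} Up to factors $1+\tO(\kappa)$ and a part of mass $O(\iota)$, the law $\nu_a^\circ$ can be sampled as follows. Draw $(y,y')$ from $\rho_a$. In each replica independently, enforce the clause with probability $s$. If it is enforced, reject violating patterns and let the bits mark the critical literal. Otherwise draw the bits from $\beta$.

Compare the marginal of this law at slot $i$ with $\rho_e$. Given $(y_i,y_i')$, the outcome with both bits $0$ has relative error $\tO(\kappa)$. The other outcomes have absolute error $\tO(\kappa^2)$ plus a constant times the probabilities of two events. The first is that $i$ is critical in one replica and the other replica violates the clause. It forces $y'$ to differ from $\pm y$ exactly at $i$, so its probability is $O(\kappa(1-P_a))$. The second is that $i$ is critical in both replicas. It has probability $O(\kappa)$ and plays no role if only one of the two bits is recorded. Both probabilities are $\tO(\kappa^2)$ if all variables of $a$ are low. If only some are low, then $\delta_a\ge0.4$.

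For a port of a low variable let $\Delta_e=\mathsf h(\mu_e,\rho_e)$. For a port of a high variable let $\Delta_e$ be the sum of the two distances obtained by forgetting one bit or the other. The corresponding distances for $\nu_a^\circ$ are $\tO(\kappa^2)+O(\kappa\delta_a)$ by the last paragraph. Convexity, the triangle inequality and Step 3 now give $\sum_e\Delta_e=\tO(\kappa)N$.

For low $v$, Lemma~\ref{lem:bits} gives $\Psi_v\le\tO(\sqrt\kappa)\sum_{e\in v}\Delta_e$. These terms sum to $\tO(\kappa^{3/2})N$.

For high $v$, forget $b'$ in the term $\mathcal M_v$ of Eq.~\ref{eq:psi} and apply Lemma~\ref{lem:bits} to the first replica. This gives $\Psi_v\le\tO(\sqrt\kappa)\sum_{e\in v}\Delta_e+\E\ln G'$. Say that $v$ {\em flips} if $x_vx_v'$ takes its less likely value, which has probability $r_v$. The probability that $x_v'=+1$ and $b'=0$ is at least $r_v/2-\sum_e\mu_e(\text{flip},b_e'=1)$. Eq.~\ref{eq:G} then yields
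\[
\E\ln G'\le\frac\kappa2-\frac{Lr_v}2+L\sum_{e\in v}\mu_e(\text{flip},b_e'=1)+2z\sum_{e\in v}\sqrt{p\Delta_e}+\tO(\kappa^2).
\]
By Cauchy--Schwarz the terms with square roots sum to $\tO(\kappa^{3/2})N$.

The terms with $\mu_e$ sum to $\sum_a\E_{\nu_a}LN_a$, where $N_a$ counts the high variables of $a$ that flip and have $b_i'=1$. The entropy inequality gives
\[
\E_{\nu_a}LN_a\le D_a+\ln\E_{\nu_a^\circ}e^{LN_a}\le D_a+\sum_{i\text{ high}}\E_{\nu_a^\circ}\big[\one\{i\text{ flips}\}\,b_i'\,e^{L\sum_jb_j'}\big].
\]
Each expectation on the right is $O(\kappa e^Lr_i\delta_a)$. If the clause is not enforced in both replicas, this follows from $1-s\le\delta_a$ and $(1+pe^L)^k\le2$. If it is enforced in both, then $i$ is critical for $y'$ and flips, while $y$ is not violating. So at some other position $y_jy_j'$ differs from the likely value of $y_iy_i'$, which has probability at most $1-P_a+r_i\le2\delta_a$. By Eq.~\ref{eq:delta} and $r_i\le\sqrt\kappa$, these expectations sum to $\tO(\kappa^{7/5})N$.

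{\em Step 5: the sum.} Insert these bounds in Eq.~\ref{eq:fine}. The terms $D_a$ cancel. Apart from errors totalling $\tO(\kappa^{7/5})N$, a high variable contributes the right side of Eq.~\ref{eq:high} plus $\kappa/2-Lr/2$. This is at most
\[
-\kappa(\alpha_*-\alpha)+2\kappa e^{-L/2}\le-\kappa^{21/20},
\]
because $\alpha_*-\alpha\ge\kappa^{1/30}/k$. With Eq.~\ref{eq:nothigh} we get $\cB/N\le-\kappa^{13/10}/4+\tO(\kappa^{7/5})\le-2\kappa^{4/3}$.
\end{proof}

\head{The First Moment for a fixed literal assignment}
Lemma~\ref{lem:pair} will exclude large magnetizations in every direction. For small ones we need the following estimate.

\begin{lemma}\label{lem:local}
Let $\phi_a(m)=\sum_{|S|\ge2}c_{a,S}\prod_{i\in S}m_{v(a,i)}$, where $|c_{a,S}|\le3\kappa$ and the coefficients depend only on $S$ and the label of $a$. If $m\in[-1,1]^N$ and $\|m\|_2^2\le\kappa^{1/8}$, then
\[
\kappa\sum_a\sum_{|S|\ge3}\prod_{i\in S}|m_{v(a,i)}|=o_k(1)N\|m\|_2^2,\qquad
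\sum_a\phi_a(m)\le N\left[o_k(1)\|m\|_2^2+O(k^2)\|\Pi m\|_1^2\right].
\]
\end{lemma}

\begin{proof}
Call $v$ heavy if $|m_v|>k^{-4}$. There are at most $k^8N\|m\|_2^2\le\kappa^{1/9}N$ heavy variables. In the first sum, the sets $S$ with at most two heavy variables contribute at most $2k^{-3}N\mathcal E(|m|)$. In clauses with at most $k/10$ heavy variables, the other sets contribute at most $2^{1+k/10}N\mathcal E(h)$, where $h$ is $|m|$ restricted to the heavy variables. Here $\|h\|_1^2\le\kappa^{1/9}\|m\|_2^2$, so Lemma~\ref{lem:graph}(c) bounds both contributions as required.

By Lemma~\ref{lem:graph}(b) at most $k^8N\|m\|_2^2$ clauses remain. Those with at most $k/10$ entries above $\frac12$ in modulus contribute at most $2^{k/10}(3/4)^k$ each. The others number at most $160N\|m\|_2^2/k$ and contribute at most $1$ each. This proves the first claim.

Let $\mathcal K$ be the quadratic part of $N^{-1}\sum\phi_a$, so that $|\mathcal K(h)|\le3\mathcal E(|h|)$. For $x\in\{\pm1\}^N$, consider the configuration with both replicas equal to $x$ and all bits $0$. The property of $\cP$ in Lemma~\ref{lem:reg} gives $\sum_aD(\nu_a\|\bigotimes\mu)\le2N$ for it. By Pinsker's inequality and Cauchy--Schwarz, $|\mathcal K(x)-\mathcal K(\Pi x)|=\tO(\sqrt\kappa)$. Now round any $g\in[-1,1]^N$ to independent signs with mean $g$. Since $\mathcal K$ is multilinear and $\cP$ has boundedly many cells,
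\begin{equation}
|\mathcal K(g)|\le3k^2\|\Pi g\|_1^2+\tO(\sqrt\kappa).
\label{eq:cut}
\end{equation}
Split $m=m'+m''$, where $m'$ keeps the entries of modulus at most $k^3\|m\|_2$. Then $\|m''\|_1\le k^{-3}\|m\|_2$. Eq.~\ref{eq:cut}, after rescaling, bounds $\mathcal K(m')$ as required. Finally $|\mathcal K(m)-\mathcal K(m')|\le3\mathcal E(k^{3/2}|m''|+k^{-3/2}|m'|)=o_k(1)\|m\|_2^2$.
\end{proof}

Fix a block $B$, with variable set $U$. Each $v\in U$ has exactly one port $e$ in $B$. If $e$ is eligible, write $p(1+\tau_v)$ for the $\pi_v$-probability that $b_e=1$ given the spin and the other bits. Otherwise put $\tau_v=0$. Then $\E[\tau_v|x_v]=0$ and $|\tau_v|\le2\kappa^{-1/10}$.

Given the configuration, draw independent signs $\zeta_v$ with means $\tau_v/\Theta$, where $\Theta=2\kappa^{-13/30}$. These means are at most $\kappa^{1/3}$ in modulus. We call $(y_e,\zeta_v)$ the {\em letter} of $v$. For a partition $\cQ$ of $U$, let $D_\cQ$ be the sum over $v\in U$ of the relative entropy of the empirical law of the letters in the cell of $v$ from the uniform law.

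\begin{lemma}\label{lem:first}
Fix $\varepsilon>0$ and $R_1$. W.h.p., for every $J$, central slice $\Omega$, admissible parameters, block $B$ and partition $\cQ$ with at most $R_1$ cells,
\begin{equation}
\E\Big[\one\{x\in\Omega\}\,e^{D_\cQ/2}\prod_{a\notin B}W_a\Big]\le e^{k^3u+\varepsilon N}.
\label{eq:sub}
\end{equation}
\end{lemma}

\begin{proof}
Set $s=t=0$ on $B$. Apply Lemma~\ref{lem:reg}, for one replica and with $\varepsilon/2$, to get a common refinement of $\cP'$ and $\cQ$. By convexity we may replace $\cQ$ by this refinement. Let $m$ be the vector of mean spins on its cells. It has $N^{O(1)}$ possible values.

Fix a value with $\|m\|_2^2>\kappa^{1/8}$. Two configurations with this $m$, sampled independently by weight, have mean overlap at least $\|m\|_2^2$ per variable. So the overlap is at least $\kappa^{1/8}/2$ with probability at least $\kappa^{1/8}/2$. By Lemma~\ref{lem:pair}, the total weight for this $m$ is at most a constant times $\exp(-\kappa^{4/3}N/2)$. This is negligible, since $D_\cQ/2\le\kappa^2N$.

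For the other values of $m$, first integrate out $\zeta$. Within each cell and spin value, use Hoeffding's inequality and $\frac12I(a+\delta)\le\frac12\delta^2+2a^2$, with $a$ the average of $\tau_v/\Theta$. Bound $a$ by Pinsker's inequality. This replaces $e^{D_\cQ/2}$ by at most $N^{O(1)}\exp\sum_v[\frac12I(m_v)+\sqrt\kappa D_v]$.

In Eq.~\ref{eq:bethe}, let $\rho_e$ have the true spin law followed by $\beta$. The mass of $W_a\rho_a$ is $1+\phi_a(m)$, with $\phi_a$ as in Lemma~\ref{lem:local}. Put $\mathsf h_a=\mathsf h(\nu_a,W_a\rho_a)$. The inequality $\ln x\le2(\sqrt x-1)$ gives $-D(\nu_a\|W_a\rho_a)\le\phi_a-\mathsf h_a$. With Lemma~\ref{lem:bits}, the total exponent is at most
\begin{equation}
-\frac12\sum_vI(m_v)+\sum_a\phi_a(m)-\sum_a\mathsf h_a+4\sqrt\kappa\sum_eD_e.
\label{eq:exp}
\end{equation}
Let $\Gamma_a=\prod_i(1+|m_{v(a,i)}|)-1$. The marginal of $W_a\rho_a$ at a slot has density $1+O(\Gamma_a)$ relative to $\rho_e$ where the bit is $1$, and $1+O(\kappa\Gamma_a)$ where it is $0$. Its distance $\mathsf h$ from $\rho_e$ is thus $O(\kappa\min(\Gamma_a,\Gamma_a^2))$. Moreover
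\[
\min(\Gamma_a,\Gamma_a^2)\le5\Big(\sum_i|m_{v(a,i)}|\Big)^2+2\sum_{|S|\ge3}\prod_{i\in S}|m_{v(a,i)}|.
\]
By Lemma~\ref{lem:local}, convexity and the triangle inequality, $\sum_eD_e=\tO(\sum_a\mathsf h_a+N\|m\|_2^2)$. On $\Omega$ we have $\|\Pi m\|_1\le\sqrt{u/N}+\sqrt\iota\,\|m\|_2$. So Eq.~\ref{eq:exp} is at most $(-\frac14+o_k(1))N\|m\|_2^2+O(k^2)u\le k^3u$.
\end{proof}

\head{Complex Weights}
We now use the randomness of one block at a time to obtain cancellation.

\begin{lemma}\label{lem:complex}
There is $\omega=\omega(k,d)\in(0,1)$ with the following property. For each $\varepsilon>0$, w.h.p., for every $J$ and every central slice,
\[
|Z_\Omega(s,t)|\le e^{k^3u+3\varepsilon N}\qquad\text{for complex $s,t$ with $\operatorname{dist}(s,[0,1])<3\omega$ and $|t|<2\omega$}.
\]
\end{lemma}

\begin{proof}
Let one block $B$ have complex parameters $|s|,|t|\le2$, and the others admissible ones. Integrate out the bits at the ports of $B$. This replaces $W^*$ by $w(y)\prod_i(1+\tau_ic_i(y))$, where $c_i$ is $1$ at a critical literal, $-p/(1-p)$ at any other eligible one, and $0$ elsewhere. By multilinearity we may replace $\tau_i$ by $\Theta\zeta_i$. The weight of a clause of $B$ becomes a function $\widetilde W$ of its $k$ letters. For uniform letters, Eq.~\ref{eq:balance} shows that its mean given any one letter is $1$. Also $\E|\widetilde W-1|^2=\tO(\kappa\Theta^2)\le\frac14$.

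{\em A tensor bound.} Let $V_1,\dots,V_k$ be independent uniform strings of $j$ letters, and let each $\widetilde W_l$ be $\widetilde W$ or its conjugate. For functions with $\E|f_i|^2=1$ we claim that
\begin{equation}
\Big|\E\prod_{l\le j}\widetilde W_l(V_1^l,\dots,V_k^l)\prod_if_i(V_i)\Big|\le1.
\label{eq:tensor}
\end{equation}
Expand each $f_i$ in the four characters of the last letter. The squared norms of the coefficients form a probability law on characters. Choose a character for each $i$ independently, and let $a$ be the probability that some choice is nontrivial. At least two are nontrivial with probability at most $a^2$. Induction on $j$ and Cauchy--Schwarz bound the left side by $\sqrt{1-a}+a/2\le1$.

{\em High moments.} Fix in advance $J$, $\Omega$, the parameters and the division of the clause indices into blocks. Reveal all slots outside $B$. Suppose that the remaining ports lie on distinct variables, and that Eq.~\ref{eq:sub} holds with $R_1=16^n$. Both events are now determined, and the slots of $B$ are matched to $U$ uniformly.

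Write $|Z|^{2n}$ as a sum over $2n$ replicas. Each $v\in U$ carries a string of $2n$ letters. Let $\mu$ be the empirical law of these strings. The matching arranges them uniformly within their type class, which has size at least $N^{-O(1)}e^{|U|H(\mu)}$. Apply Eq.~\ref{eq:tensor} to every clause of $B$, with $f_i(V)=(16^n\mu(V))^{1/2}e^{\mathrm i\vartheta_V}$, and multiply. Integration over the phases $\vartheta_V$ extracts the sum over this type class. It follows that the average over the matching of the product of all the $\widetilde W_l$ has modulus at most
\[
N^{O(1)}\exp\left[\tfrac12|U|\,D(\mu\|\text{uniform})\right].
\]
By the chain rule this exponent is $\frac12\sum_lD_{\cQ_l}$, where the $l$th term refers to replica $l$ and $\cQ_l$ is generated by the earlier replicas. Summing the replicas in reverse order with Eq.~\ref{eq:sub} gives $\E|Z|^{2n}\le N^{O(1)}e^{2n(k^3u+\varepsilon N)}$. Hence $|Z|\le e^{k^3u+2\varepsilon N}$, except with probability $N^{O(1)}e^{-2n\varepsilon N}$.

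There are $e^{O(N)}$ choices of the data fixed in advance, with a constant independent of $n$. Here slices are counted through their partitions, and an exponentially fine net of parameters suffices because $Z$ has Lipschitz constant $e^{O(N)}$. Take $n$ large and apply Lemma~\ref{lem:first}. Then w.h.p.\ $|Z|\le A_0=2e^{k^3u+2\varepsilon N}$ for all the choices at once.

{\em All blocks together.} We use Bernstein's argument for separately analytic functions. In each block write $(s,t)=(\theta(1-\iota\theta'),\iota\theta')$. Then $Z$ is a polynomial in $2T$ variables. It is bounded by $A_0$ when one variable has modulus at most $2$ and the others lie in $[0,1]$. Expand it in products of Chebyshev polynomials for $[0,1]$, of degrees $j_1,\dots,j_{2T}$. The disc of radius $2$ contains the Bernstein ellipse of parameter $2$, so the coefficients are at most
\[
4^TA_0\,2^{-\max j_i}\le4^TA_0\,2^{-\sum j_i/(2T)}.
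\]
The series is therefore bounded by a constant times $A_0$ on the product of the ellipses of parameter $2^{1/(4T)}$. Giving all blocks the same parameters proves the lemma.
\end{proof}

\head{From the Upper Bound to a Solution}
In this last part, constants may depend on $k$ and $d$. Let $K=\lfloor\eta N\rfloor$, where $\eta<\eta_0$ is a small constant chosen at the end. Write $Z_\Omega=\sum_jZ_j$, with $Z_j$ homogeneous of degree $j$ in $(s,t)$.

\begin{lemma}\label{lem:words}
There is $C$, independent of $\eta$, such that w.h.p., for every $J$, every slice and all $j\le K$,
\[
|Z_j(s,t)|\le N^2e^{-u/2}\,\frac{\left[C(u+K)\left(|s|+|t|\sqrt{(u+K)/N}\right)\right]^j}{j!}.
\]
\end{lemma}

\begin{proof}
On a cell of size $n$ with mean spin $m$, let $E_l$ be the mean of a product of $l$ distinct spins. Then $nmE_l=lE_{l-1}+(n-l)E_{l+1}$, so $|E_l|\le(2|m|+\sqrt{2kK/n})^l$ for $l\le kK\le n/2$. Spins on small cells are unconstrained. Hence, given $\Omega$, a product of $l\le kK$ distinct spins has mean at most $g^l$ in modulus. Here $g$ can be taken to be a power of $2$ with $\sqrt{2k\eta}\le g\le1$ and $g=O(\sqrt{(u+K)/N})$.

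Expand $W^*-1$ and $w^0-1$ into products of mean-zero functions of single ports. Each term of the first involves at least two slots, by Eq.~\ref{eq:balance}, and each term of the second at least three. A term of $Z_j$ thus selects a {\em word}, meaning $j$ clauses with at least two slots in each. Suppose the word has $n$ slots and meets $l$ variables exactly once. After the bits are integrated out, each of these $l$ variables gives a multiple of its spin. So the term is at most $O(1)^j\Pr(\Omega)g^l$ times its powers of $|s|$ and $|t|$.

It remains to sum over words. Expose the slots of a word in turn. Each repeats a variable with probability at most $2k\eta\le g^2$, and $l$ is at least $n$ minus twice the number of repeats. Thus $\E g^l\le(2g)^n$. By Markov's inequality, w.h.p.\ the sum of $g^l(2g)^{-n}$ over words with $j$ clauses is at most $N^2(2^kM)^j/j!$, for all $j\le K$ and all the allowed $g$. This event does not involve $J$. Finally, the factor $(2g)^n$ supplies $O(g^2)$ for each $s$ and $O(g^3)$ for each $t$.
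\end{proof}

\begin{proof}[Proof of part (i) of the Theorem]
Take $\varepsilon=\eta^{3/2}$ in Lemma~\ref{lem:complex}. Fix a graph on which the lemmas hold, and any $J$.

Let $\cO$ be the open $\omega$-neighbourhood of $[0,1]$ in the complex plane. By the Riemann mapping theorem there is a conformal map $\Phi$ from a disc about $0$ of some radius $\varrho>1$ onto $\cO$, with $\Phi(0)=0$ and $\Phi(1)=1$. Truncate the Taylor series of $\zeta\mapsto Z_\Omega(\Phi(\zeta)s,\Phi(\zeta)t)$ at degree $K$ and put $\zeta=1$. The result is
\[
Y_\Omega(s,t)=\sum_{j\le K}c_jZ_j(s,t),\qquad c_0=1,\quad|c_j|=O(2^j).
\]
For a central slice, put $A=e^{k^3u+3\varepsilon N}$. Lemma~\ref{lem:complex} and Cauchy's estimate give
\begin{equation}
|Z_\Omega(s,t)-Y_\Omega(s,t)|=O(A\varrho^{-K})\qquad\text{for }s\in\cO,\ |t|<\omega.
\label{eq:approx}
\end{equation}

We first choose the slice. By Lemma~\ref{lem:graph}(a), among any $j$ clauses with $1\le j\le K$, at least $(k-\frac52)j$ variables occur only once. So one of the clauses has at least $k-2$ such variables. Every term of its factor $w^0-1$ contains one of them, and the product of the $j$ factors has mean zero. Therefore
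\[
\sum_\Omega Y_\Omega(0,1)=1,
\]
and some slice has $|Y_\Omega(0,1)|\ge N^{-O(1)}$. For this slice Lemma~\ref{lem:words} gives
\[
e^{u/2}\le N^{O(1)}\sum_{j\le K}\frac{[2C(u+K)^{3/2}N^{-1/2}]^j}{j!}.
\]
The sum is at most $\exp O(K\ln(1/\eta))$, so $u/N$ is small when $\eta$ is. The sum is then at most $e^{(u+K)/4}$, so $u\le2K$. Inserting this once more gives $u=O(\eta^{3/2}N)$. The slice is thus central, and $\ln A=O(\sqrt\eta\,K)$.

Next fix $s\in\cO$. For $|t|\le\omega/2$ we have $|Y_\Omega|=O(A)$, by Eq.~\ref{eq:approx} and Lemma~\ref{lem:complex}. For $|t|\le\eta^{-1/2}$ we have $|Y_\Omega|\le e^{O(K)}$, by Lemma~\ref{lem:words}. Hadamard's three-circles theorem gives $|Y_\Omega|\le\exp O(K/\ln(1/\eta))$ for $|t|\le2$. In particular the function $f(s)=Y_\Omega(s,1-s)$ obeys this bound throughout $\cO$.

Let $\mathcal I=[1-\omega/2,1]$. The two-constants theorem \cite{ransford} gives $\vartheta>0$, depending only on $\omega$, such that
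\[
|f(0)|\le\big(\max_{\mathcal I}|f|\big)^\vartheta\big(\sup_\cO|f|\big)^{1-\vartheta}.
\]
Since $|f(0)|\ge N^{-O(1)}$, some $s\in\mathcal I$ has $|f(s)|\ge\exp[-O(K/\ln(1/\eta))]$. The constant $\varrho$ does not depend on $\eta$, so for small $\eta$ this exceeds the error in Eq.~\ref{eq:approx}. Hence $Z_\Omega(s,1-s)\ne0$, and $J$ is satisfiable.
\end{proof}

For $k$-NAE-SAT on random regular graphs, then, the zero of the complexity separates the degrees at which every literal assignment has a solution from those at which almost none does, for large $k$ and with at most one undecided degree. For $k$-SAT the fraction ceases to be exactly $1$ at the threshold for balanced negations. That density lies about $(k/2)\ln2$ below the value $2^k\ln2-O(1)$ predicted for random literals. We have not computed $k_0$, and the proof gives no efficient way to find the solutions. It would be interesting to know whether the exceptional set in the Corollary is finite, and whether the conclusions extend to small $k$.

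\end{document}
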